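# The rate of convergence of gossip-like reactive power control under operating limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We considered the gossip-like algorithm of Bolognani and Zampieri, in which independently triggered clusters of compensators minimize quadratic line losses. We allowed a given set of compensators to have arbitrary convex costs, including operating limits. Without such costs, the mean-square rate of convergence $R$ is known to be at most an eigenvalue $\beta$ of the mean iteration matrix. We extended this bound, showing that $R\le\beta_*$ for almost every demand, where $\beta_*$ is the largest value taken by $\beta$ when some of the limited compensators are frozen. The bound reduces to the known one when no compensator is limited, and there are always limits for which $R\ge\beta_*^2$. For every demand, we proved that each step contracts the expected excess cost by a factor $1-(1-\beta_*)/O(\log N)$, where $N$ is the number of compensators, and that this per-step bound fails without the logarithm. We finally studied a uniform line in which only one end node is unlimited, and found that the best value of $1-R$ that clusters of two nodes can guarantee has order $N^{-3/2}$.

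## 1 Introduction

Distributed optimization algorithms are best understood when they are linear, because their speed can then be read from the spectrum of a matrix. Physical actuators, however, saturate. A saturated agent may stop relaying the corrections of its neighbors, so a communication strategy that is ideal for the linear problem can stall.

In this work we study this issue for the reactive power compensation algorithm of Bolognani and Zampieri [2]. At each time a random cluster of compensators minimizes the line losses over its own injections. The main result of [2], Theorem 10, states that the rate of convergence $R$ of the expected cost is at most $\beta$, the largest nontrivial eigenvalue of the mean iteration matrix. The analysis is extended to meshed grids in [3], where cooperation between neighbors is shown to be optimal in radial grids. The same bound holds for general sketch-and-project methods [6]. All these results rely on linearity, and both [2] and [3] list operating limits as future work.

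Constraints are handled in [1] by a different feedback law, derived from duality. Coordinate descent with a coupling constraint is studied in [9] for smooth costs, and in [10, 13] with separable nonsmooth terms. The linear rates of [10, 13] are expressed through Lipschitz constants together with strong convexity or error bound constants. We are not aware of an earlier bound that allows limits and arbitrary clusters and that reduces to $\beta$.

In Section 2 we add arbitrary convex costs to a given set of compensators. In Section 3 we introduce the number $\beta_*$, which depends on the grid, on the clusters and their probabilities, and on this set, but not on the costs. In Section 4 we show that the algorithm converges for all costs exactly when $\beta_*<1$.

In Section 5 we prove the main result, Theorem 11: under independent triggering, $R\le\beta_*$ for almost every demand. It contains Theorem 10 of [2], and it determines the worst value of $1-R$ over these instances within a factor $2$. Theorem 12 covers every demand and every finite time, at the price of a factor $O(\log N)$ in $1-\beta_*$. We then apply the results to a line, and we show that the logarithm is necessary in a per-step bound. Section 6 concludes.

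## 2 Problem description

Let the grid be a connected graph, radial or meshed, whose lines $e$ have resistances $r_e>0$. The compensators are $N\ge2$ of its nodes, $\mathcal V=\{1,\dots,N\}$. For $\mathcal A\subseteq\mathcal V$ let

$$\mathcal S_{\mathcal A}=\{d\in\mathbb R^N:\ \mathbf 1^Td=0,\ d_h=0\ \ \forall h\notin\mathcal A\}.$$

For $y\in\mathcal S_{\mathcal V}$, let $\|y\|^2=y^TMy$ be the minimum of $\sum_e r_ef_e^2$ over the flows $f$ whose injection is $y$ at the compensators and zero elsewhere. The symmetric matrix $M$ is positive definite on $\mathcal S_{\mathcal V}$. On a tree it is the Hessian of [2], up to the scaling of the resistances.

We split $\mathcal V$ into a set $\mathcal U$ of *unlimited* compensators and a set $\mathcal B$ of *limited* ones. Either set may be empty. The problem is

$$\min_q\ F(q)=\tfrac12q^TMq+m^Tq+\sum_{h\in\mathcal B}\psi_h(q_h)\qquad\text{subject to}\quad\mathbf 1^Tq=c. \tag{1}$$

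Each $\psi_h:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. An operating limit corresponds to $\psi_h=0$ on an interval and $\psi_h=+\infty$ outside it. The vector $m$ is determined by the loads, and we call it the *demand*. "Almost every demand" refers to Lebesgue measure on $\mathbb R^N$, with all other data fixed. The problem of [2] is the case $\mathcal B=\emptyset$.

A state $q$ is feasible if $\mathbf 1^Tq=c$ and $F(q)<\infty$. We assume that one exists. Then (1) has a unique solution $q^*$, and by strong convexity

$$V(q):=F(q)-F(q^*)\ge\tfrac12\|q-q^*\|^2. \tag{2}$$

We use two classical facts about resistive networks [5, 11].

**Potentials.** For a function $w$ on the nodes of the grid let $\mathcal E(w)=\sum_{e=\{i,j\}}(w_i-w_j)^2/r_e$, and write $w^Ty=\sum_{h\in\mathcal V}w_hy_h$. Then

$$2w^Ty\le\mathcal E(w)+\|y\|^2\qquad\forall y\in\mathcal S_{\mathcal V}. \tag{3}$$

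The potential $w$ generated by the injection $y$ is defined up to a constant. It agrees with $My$ on $\mathcal V$ up to a constant, and $\mathcal E(w)=w^Ty=\|y\|^2$.

**Paths.** The minimizing flow $f$ of $y$ is a finite sum of positive flows along simple paths. Each path leads from a *source* ($y_h>0$) to a *sink* ($y_k<0$), and it crosses every line in the direction of $f$. Therefore, if $y^1,y^2,\dots$ are the injections of disjoint groups of these paths,

$$\sum_j\|y^j\|^2\le\|y\|^2. \tag{4}$$

## 3 Optimization problem decomposition

Let $\mathcal C_1,\dots,\mathcal C_\ell\subseteq\mathcal V$ be the clusters, of arbitrary sizes. From a feasible $q(0)$, the algorithm is

$$q(t+1)=\arg\min\{F(q):\ q-q(t)\in\mathcal S_{\mathcal C_{\sigma(t)}}\}. \tag{5}$$

Compared with [2], a cluster needs no additional information other than the functions $\psi_h$ of its own members.

**Assumption 1.** *The symbols $\sigma(t)$ are independent and identically distributed, and each of $1,\dots,\ell$ has positive probability.*

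This assumption is in force throughout. We write $\mathcal C$ for the random cluster, $p_{hk}=\mathbb P[h,k\in\mathcal C]$, and $v(t)=\mathbb E[V(q(t))]$. When a single step is considered, $V$ and $V^+$ denote the excess costs before and after it. Notice that $V^+\le V$.

For $u\in\mathbb R^N$ and $\rho\in[0,\infty]^N$ define

$$Q^\rho_{\mathcal A}(u)=\max_{d\in\mathcal S_{\mathcal A}}\Big\{2u^Td-\|d\|^2-\sum_h\rho_hd_h^2\Big\},\qquad Q_{\mathcal A}=Q^0_{\mathcal A},$$

where $\rho_h=\infty$ means that $d_h=0$ is imposed. The form $Q_{\mathcal A}(u)$ increases with $\mathcal A$, and it vanishes exactly when $u$ is constant on $\mathcal A$. If a potential $w$ agrees with $u$ at the nodes of $\mathcal A$ where $\rho_h=0$, then (3) and $2ab\le a^2/\rho_h+\rho_hb^2$ give

$$Q^\rho_{\mathcal A}(u)\le\mathcal E(w)+\sum_{h\in\mathcal A,\ \rho_h>0}\frac{(u_h-w_h)^2}{\rho_h}. \tag{6}$$

For $|\mathcal A|\ge2$, let $\mu(\mathcal A)\in[0,1]$ be the largest number such that

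$$\mathbb E[Q_{\mathcal A\cap\mathcal C}(u)]\ge\mu(\mathcal A)\,Q_{\mathcal A}(u)\qquad\forall u,$$

and let $\beta(\mathcal A)=1-\mu(\mathcal A)$.

To interpret this number, suppose that the compensators outside $\mathcal A$ are frozen and those in $\mathcal A$ are free. The error $x=q-q^*\in\mathcal S_{\mathcal A}$ is then mapped to $\Pi x$, where $\Pi$ is the $M$-orthogonal projection of $\mathcal S_{\mathcal A}$ onto the complement of $\mathcal S_{\mathcal A\cap\mathcal C}$. We have

$$Q_{\mathcal A}(Mx)=\|x\|^2,\qquad Q_{\mathcal A\cap\mathcal C}(Mx)=\|x\|^2-\|\Pi x\|^2.$$

Every $u$ agrees on $\mathcal A$ with some such $Mx$, up to a constant. Hence $\beta(\mathcal A)$ is the largest eigenvalue of $\mathbb E[\Pi]$ on $\mathcal S_{\mathcal A}$. In particular, for connected clusters, $\beta(\mathcal V)$ is the bound $\beta$ of [2]. We define

$$\beta_*=\max\{\beta(\mathcal A):\ \mathcal U\subseteq\mathcal A\subseteq\mathcal V,\ |\mathcal A|\ge2\},\qquad\mu_*=1-\beta_*. \tag{7}$$

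**Lemma 2.** *Let $|\mathcal A|\ge2$.*

*i) If $\mathcal A$ is split into two nonempty parts, then $\mathcal C$ meets both with probability at least $\mu(\mathcal A)$.*

*ii) Let $\mathcal A\supseteq\mathcal U$. Impose the limit $q_h=0$ for $h\notin\mathcal A$, and let $\psi_h=0$ for $h\in\mathcal A\cap\mathcal B$. Then there is an initial state with $v(0)>0$, $v(1)=\beta(\mathcal A)v(0)$ and $v(t)\ge\beta(\mathcal A)^{2t}v(0)$ for all $t$.*

*Proof.* For i), let $u$ be the indicator of one part. Then $Q_{\mathcal A\cap\mathcal C}(u)$ is zero unless $\mathcal C$ meets both parts, and it never exceeds $Q_{\mathcal A}(u)>0$.

For ii), let $x(0)$ be an eigenvector of $\mathbb E[\Pi]$ for $\beta(\mathcal A)$. Then $\mathbb E\|x(1)\|^2=\beta(\mathcal A)\|x(0)\|^2$ and $\mathbb E[x(t)]=\beta(\mathcal A)^tx(0)$. Jensen's inequality gives the last claim. □

The next lemma replaces the costs $\psi_h$ by their chords. Given a feasible $q$, let $y=q^*-q$ and define

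$$u_h=-(Mq+m)_h-\frac{\psi_h(q_h^*)-\psi_h(q_h)}{y_h}, \tag{8}$$

where the fraction is omitted if $h\in\mathcal U$ or $y_h=0$. We call $d\in\mathcal S_{\mathcal V}$ *admissible* if $d_h$ lies between $0$ and $y_h$ for every $h\in\mathcal B$.

**Lemma 3.** *Let $g(d)=u^Td-\frac12\|d\|^2$. Then $g(y)=V(q)$, and $F(q)-F(q+d)\ge g(d)$ for every admissible $d$. In particular, suppose that a random admissible step $d\in\mathcal S_{\mathcal C}$ satisfies*

$$\mathbb E[d]=\mu y,\qquad\mathbb E\|d\|^2\le\mu\|y\|^2. \tag{9}$$

*Then $\mathbb E[V^+]\le(1-\mu)V$.*

*Proof.* Between $q_h$ and $q_h^*$, the function $\psi_h$ lies below its chord, with equality at the endpoints. This proves the first two claims. Under (9), we have $\mathbb E[V-V^+]\ge\mathbb E[g(d)]\ge\mu g(y)$. □

## 4 Convergence results

We first show that $\mu_*$ bounds from below the probability of making definite progress.

**Lemma 4.** *There is $\eta\in(0,1)$, depending only on $M$, such that from every feasible state*

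$$\mathbb P[V^+\le(1-\eta)V]\ge\mu_*.$$

*Proof.* Assume $V>0$, and take $y,u$ as in (8). We can write $y=\sum a_{hk}(e_h-e_k)$, summed over sources $h$ and sinks $k$, where $e_h$ is the $h$-th coordinate vector and

$$a_{hk}=\frac{y_h|y_k|}{\sum_i[y_i]_+}\le\min\{y_h,|y_k|\}.$$

Since $u^Ty\ge V$, some pair satisfies $a(u_h-u_k)\ge V/N^2$, with $a=a_{hk}$.

Let $\mathcal A=\mathcal U\cup\{h,k\}$. The interval $[u_k,u_h]$ contains an open interval of length at least $(u_h-u_k)/N$ that contains no value $u_i$ with $i\in\mathcal A$. It splits $\mathcal A$ into an upper part, containing $h$, and a lower part, containing $k$. By Lemma 2, with probability at least $\mu_*$ the cluster contains an upper node $i$ and a lower node $j$.

For $\kappa\in[0,1]$ the step $d=\kappa a(e_i-e_j)$ is admissible, because $i\in\mathcal U\cup\{h\}$ and $j\in\mathcal U\cup\{k\}$. By equivalence of norms, $a^2\|e_i-e_j\|^2\le c_M\|y\|^2$ for some $c_M\ge1$ that depends only on $M$. Using (2),

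$$g(d)\ge\kappa V/N^3-\kappa^2c_MV.$$

The choice $\kappa=1/(2c_MN^3)$ gives the claim with $\eta=1/(4c_MN^6)$. □

We say that $\mathcal A$ is *connected* if the hypergraph on $\mathcal A$ with edges $\mathcal A\cap\mathcal C_i$ is connected.

**Proposition 5.** *If $\mathcal U=\emptyset$, then $\beta_*<1$ if and only if every two compensators share a cluster. If $\mathcal U\ne\emptyset$, then $\beta_*<1$ if and only if $\mathcal U$ is connected and every limited compensator shares a cluster with an unlimited one.*

*Proof.* The form $\mathbb E[Q_{\mathcal A\cap\mathcal C}(u)]$ vanishes exactly when $u$ is constant on every $\mathcal A\cap\mathcal C_i$. Hence $\mu(\mathcal A)>0$ if and only if $\mathcal A$ is connected. The stated conditions express the connectedness of the sets $\{h,k\}$ in the first case, and of $\mathcal U$ and $\mathcal U\cup\{h\}$ in the second. They imply that every $\mathcal A\supseteq\mathcal U$ is connected. □

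**Theorem 6.** *If $\beta_*<1$, then $q(t)\to q^*$ almost surely, for all costs, demands and feasible initial states. If $\beta_*=1$, there are limits for which a non-optimal state is left fixed by every cluster.*

*Proof.* Lemma 4 gives $v(t)\le(1-\eta\mu_*)^tv(0)$. As $V(q(t))$ is non-increasing, it tends to zero almost surely when $\mu_*>0$, and (2) applies. If $\beta_*=1$, Lemma 2 gives an instance with $v(1)=v(0)>0$, in which no cluster can move. □

## 5 Rate of convergence

As in [2], we measure the speed of the algorithm by

$$R=\sup_{q(0)\text{ feasible}}\ \limsup_{t\to\infty}v(t)^{1/t}.$$

We begin with a bound that does not involve the resistances. Call two compensators *linked* if the grid contains a path between them with no interior node in $\mathcal U$. Let $p$ be the minimum of $p_{hk}$ over the linked pairs. The proof uses sign-preserving decompositions, a device that is classical for convex flows [11, 14] and that also underlies [10, 13].

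**Proposition 7.** *For all costs and demands, $v(t)\le(1-p)^tv(0)$, and $p\le\mu_*$. If $\mathcal U=\emptyset$, then $p=\mu_*$, and $R=\beta_*$ for suitable limits.*

*Proof.* Assume $p>0$. Decompose the minimizing flow $f$ of $y=q^*-q$ into paths, and cut each path at its interior nodes in $\mathcal U$. Every piece joins a linked pair $h,k$.

Let $f^{\mathcal C}$ be the sum of the pieces with both ends in $\mathcal C$, each multiplied by $p/p_{hk}\le1$. Let $d\in\mathcal S_{\mathcal C}$ be its injection. No cut occurs at a limited node, so $d$ is admissible. Moreover $\mathbb E[f^{\mathcal C}]=pf$, and $f^{\mathcal C}_e$ lies between $0$ and $f_e$. Therefore $\mathbb E[d]=py$ and

$$\mathbb E\|d\|^2\le\sum_er_e\,\mathbb E[(f^{\mathcal C}_e)^2]\le\sum_er_ef_e\,\mathbb E[f^{\mathcal C}_e]=p\|y\|^2.$$

Lemma 3 gives the bound on $v(t)$. Applying this bound to the instances of Lemma 2 gives $p\le\mu_*$.

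If $\mathcal U=\emptyset$, all pairs are linked and $\mu(\{h,k\})=p_{hk}$, so $\mu_*\le p$. Freezing all compensators except a minimizing pair gives $v(t)=(1-p)^tv(0)$. □

In general $p$ can be zero while $\mu_*$ is positive. To reach $\beta_*$ we need three lemmas. The first shows that, among quadratic costs $\psi_h$, the worst case occurs when each coefficient is $0$ or $\infty$. It is related to the representation in [8] of a regularized inverse as an average of inverses of principal submatrices.

**Lemma 8.** *Let $\rho\in[0,\infty]^N$ vanish on $\mathcal U$. Then $\mathbb E[Q^\rho_{\mathcal C}(u)]\ge\mu_*Q^\rho_{\mathcal V}(u)$ for all $u$.*

*Proof.* We use induction on the number of entries of $\rho$ in $(0,\infty)$. If there are none, then $Q^\rho_{\mathcal C}=Q_{\mathcal A\cap\mathcal C}$ and $Q^\rho_{\mathcal V}=Q_{\mathcal A}$ for $\mathcal A=\{h:\rho_h=0\}\supseteq\mathcal U$. The claim then follows from (7), and it is trivial if $|\mathcal A|\le1$.

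Otherwise fix $h$ with $0<\rho_h<\infty$. Let $\rho'$ and $\rho''$ be obtained by replacing $\rho_h$ with $0$ and with $\infty$. For $\mathcal D\subseteq\mathcal V$ let

$$\nu_{\mathcal D}=\min\Big\{\|d\|^2+\sum_{k\ne h}\rho_kd_k^2:\ d\in\mathcal S_{\mathcal D},\ d_h=1\Big\}\in(0,\infty].$$

Suppose $\nu_{\mathcal D}$ is finite, and let $z$ be the minimizer. For the quadratic form being minimized, $z$ is orthogonal to the allowed vectors with $d_h=0$. Hence

$$Q^\rho_{\mathcal D}=Q^{\rho''}_{\mathcal D}+\frac{(u^Tz)^2}{\nu_{\mathcal D}+\rho_h},\qquad Q^{\rho'}_{\mathcal D}=Q^{\rho''}_{\mathcal D}+\frac{(u^Tz)^2}{\nu_{\mathcal D}},$$

and so

$$Q^\rho_{\mathcal D}=\theta_{\mathcal D}Q^{\rho'}_{\mathcal D}+(1-\theta_{\mathcal D})Q^{\rho''}_{\mathcal D},\qquad\theta_{\mathcal D}=\frac{\nu_{\mathcal D}}{\nu_{\mathcal D}+\rho_h}.$$

If $\nu_{\mathcal D}=\infty$, the three forms coincide, and the same identity holds with $\theta_{\mathcal D}=1$.

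Now $\nu_{\mathcal C}\ge\nu_{\mathcal V}$, so $\theta_{\mathcal C}\ge\theta_{\mathcal V}$. Since $Q^{\rho'}_{\mathcal C}\ge Q^{\rho''}_{\mathcal C}$, we obtain

$$Q^\rho_{\mathcal C}\ge\theta_{\mathcal V}Q^{\rho'}_{\mathcal C}+(1-\theta_{\mathcal V})Q^{\rho''}_{\mathcal C}.$$

We conclude by taking expectations and applying the induction hypothesis to $\rho'$ and $\rho''$. □

Suppose now that $\mathcal U\ne\emptyset$. The constraint can be eliminated by solving for one unlimited variable. Optimality then gives unique $\alpha$ and $\lambda$ such that

$$Mq^*+m+\lambda=\alpha\mathbf 1,\qquad\lambda_h\in\partial\psi_h(q_h^*)\ \ (h\in\mathcal B),\qquad\lambda_h=0\ \ (h\in\mathcal U).$$

Let $\chi_h(s)=\psi_h(q_h^*+s)-\psi_h(q_h^*)-\lambda_hs\ge0$. For $x\in\mathcal S_{\mathcal V}$ we have

$$V(q^*+x)=\tfrac12\|x\|^2+\sum_{h\in\mathcal B}\chi_h(x_h). \tag{10}$$

We call the instance *regular* if, for every $h\in\mathcal B$, the limit

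$$\rho_h=\lim_{s\to0}2\chi_h(s)/s^2$$

exists in $[0,\infty]$. For limits given by intervals of positive length, this is the usual strict complementarity condition (compare [4]): no compensator sits at a limit with $\lambda_h=0$. Every instance is regular if $\mathcal B=\emptyset$, or if all $\psi_h$ are finite and twice differentiable.

**Lemma 9.** *If $\mathcal U\ne\emptyset$, the instance is regular for almost every demand.*

*Proof.* We use Minty's parametrization [12]. The map $J_h=(I+\partial\psi_h)^{-1}$ is non-decreasing and 1-Lipschitz on $\mathbb R$, hence differentiable almost everywhere.

Fix $a_0\in\mathcal U$ and consider the $N$ parameters $(s_h)_{h\in\mathcal B}$, $(q_h)_{h\in\mathcal U\setminus\{a_0\}}$ and $\alpha$. For $h\in\mathcal B$ set $q_h=J_h(s_h)$ and $\lambda_h=s_h-q_h$. Set $\lambda=0$ on $\mathcal U$, and determine $q_{a_0}$ from $\mathbf 1^Tq=c$. The map from the parameters to $m=\alpha\mathbf 1-Mq-\lambda$ is Lipschitz from $\mathbb R^N$ to $\mathbb R^N$, so it sends null sets to null sets. Every demand is the image of the parameters of its own solution. Thus, for almost every $m$, each $J_h$ is differentiable at $q_h^*+\lambda_h$.

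Fix such an $m$ and an $h\in\mathcal B$. Then $J=(I+\partial\chi_h)^{-1}$ satisfies $J(s)=\theta s+o(s)$ for some $\theta\in[0,1]$. Recall that $\xi\in\partial\chi_h(z)$ if and only if $z=J(z+\xi)$.

If $\theta>0$, the range of $J$ contains a neighborhood of $0$. By monotonicity, $z\to0$ forces $z+\xi\to0$. Hence $\xi=(1/\theta-1)z+o(z)$, and integration gives $\rho_h=1/\theta-1$.

If $\theta=0$, fix $T>1$ and choose $s_0>0$ such that $|J(s)|\le|s|/T$ for $|s|\le s_0$. Let $z\ne0$ be small with $\chi_h(z)<\infty$, and take $\xi\in\partial\chi_h(z/2)$. Either $|z/2+\xi|>s_0$ or $|z/2+\xi|\ge T|z|/2$. For small $z$, both cases give $|\xi|\ge(T-1)|z|/2$. As $\xi$ has the sign of $z$, we get $\chi_h(z)\ge\xi z/2\ge(T-1)z^2/4$. Hence $\rho_h=\infty$. □

**Lemma 10.** *Let $\mathcal U\ne\emptyset$ and let the instance be regular. For every $\varepsilon>0$ there is $\delta>0$ such that $\mathbb E[V^+]\le(\beta_*+\varepsilon)V$ from every feasible state with $V\le\delta$.*

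*Proof.* Set $\rho_h=0$ on $\mathcal U$. Let $\mathcal A=\{h:\rho_h<\infty\}$ and $\mathcal Z=\mathcal V\setminus\mathcal A$, and fix $a_0\in\mathcal U$. All asymptotic notation refers to $V\to0$. The error $x=q-q^*$ is $O(\sqrt V)$. For $h\in\mathcal Z$ we have $x_h=o(\sqrt V)$, because $\chi_h(x_h)\le V$ and $\rho_h=\infty$. Define

$$x'=x-\sum_{h\in\mathcal Z}x_h(e_h-e_{a_0})\in\mathcal S_{\mathcal A},\qquad V_0(z)=\tfrac12\|z\|^2+\tfrac12\sum_{h\in\mathcal A}\rho_hz_h^2.$$

By (10),

$$V=V_0(x')+\sum_{h\in\mathcal Z}\chi_h(x_h)+o(V). \tag{11}$$

Let $d\in\mathcal S_{\mathcal A\cap\mathcal C}$ minimize $V_0(x'+d)$, so that $d=O(\sqrt V)$. For $u'=-\nabla V_0(x')$ we have

$$V_0(x')=\tfrac12Q^\rho_{\mathcal V}(u'),\qquad V_0(x')-V_0(x'+d)=\tfrac12Q^\rho_{\mathcal C}(u').$$

Lemma 8 then gives $\mathbb E[V_0(x'+d)]\le\beta_*V_0(x')$.

Consider the following move, which is available to the cluster. It applies $d$. If it contains a node $a\in\mathcal A$, it also *resets* each $h\in\mathcal Z\cap\mathcal C$ by adding $-x_h(e_h-e_a)$. The resulting error differs from $x'+d$ by $o(\sqrt V)$. By (10) and regularity,

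$$V^+\le V_0(x'+d)+\sum_{h\in\mathcal Z\text{ not reset}}\chi_h(x_h)+o(V).$$

By Lemma 2, applied to the parts $\mathcal A$ and $\{h\}$, each $h\in\mathcal Z$ is reset with probability at least $\mu_*$. Taking expectations and comparing with (11) gives $\mathbb E[V^+]\le\beta_*V+o(V)$. □

We can now state the main result.

**Theorem 11.** *Consider the algorithm (5) under Assumption 1, with arbitrary closed proper convex costs $\psi_h$. If $\mathcal U=\emptyset$, or if the instance is regular, then*

$$R\le\beta_*.$$

*In particular, this bound holds for almost every demand, and for every demand if $\mathcal B=\emptyset$. Conversely, for every grid, clusters and set $\mathcal B$, there are limits for which $\beta_*^2\le R\le\beta_*$ for every demand, and hence $\mu_*\le1-R\le2\mu_*$.*

*Proof.* The case $\mathcal U=\emptyset$ is Proposition 7. Otherwise fix $\varepsilon>0$, and take $\eta$ from Lemma 4 and $\delta$ from Lemma 10. Choose $k\ge1$ with $(1-\eta)^k\le\varepsilon$, let $\delta'=(1-\eta)\delta$, and define

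$$\Phi(s)=\max\{s,\ \delta'(s/\delta')^k\}.$$

The ratio $\Phi(s)/s$ is non-decreasing and at least $1$.

If $0<V\le\delta$, then $\Phi(V^+)\le\Phi(V)V^+/V$. By Lemma 10, $\mathbb E[\Phi(V^+)]\le(\beta_*+\varepsilon)\Phi(V)$.

If $V>\delta$, then $\Phi((1-\eta)V)=(1-\eta)^k\Phi(V)\le\varepsilon\Phi(V)$. By Lemma 4, we have $\Phi(V^+)\le\varepsilon\Phi(V)$ with probability at least $\mu_*$. Since always $\Phi(V^+)\le\Phi(V)$, the same bound on $\mathbb E[\Phi(V^+)]$ follows.

Therefore $v(t)\le(\beta_*+\varepsilon)^t\,\Phi(V(q(0)))$. As $\varepsilon$ is arbitrary, $R\le\beta_*$. Lemma 9 gives the statement about almost every demand.

For the converse, apply Lemma 2 to a maximizing set in (7). When $\mathcal U\neq\emptyset$, that instance is regular for every demand, with each $\rho_h$ equal to $0$ or $\infty$. □

When $\mathcal B=\emptyset$, we have $\beta_*=\beta$ and we recover Theorem 10 of [2]. When $\mathcal U\ne\emptyset$, the proof uses only that $M$ is positive definite on $\mathcal S_{\mathcal V}$.

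The next result needs no regularity and has no transient, but it does use the network structure. Its proof truncates the vector $u$ at dyadic levels, in the spirit of Maz'ya's capacitary inequalities [7].

**Theorem 12.** *Let $K=\lceil\log_2N\rceil+3$. Under Assumption 1, for all costs, all demands, all feasible initial states and all $t$,*

$$v(t)\le\Big(1-\frac{1-\beta_*}{70K}\Big)^tv(0).$$

*Proof.* Fix a feasible state and take $y,u,g$ as in Lemma 3. Let $G_{\mathcal C}$ be the maximum of $g$ over the admissible $d\in\mathcal S_{\mathcal C}$. It suffices to prove that $\mathbb E[G_{\mathcal C}]\ge\mu_*V/(70K)$.

*Step 1: a formula for $G_{\mathcal C}$.* Let $d$ be the maximizer and $w$ the potential it generates. The constraints are polyhedral, so there is a multiplier for $\mathbf 1^Td=0$, which we absorb into the additive constant of $w$. Then, for each $h\in\mathcal C$, the entry $d_h$ maximizes $(u_h-w_h)s$ over its allowed values $s$. Hence $w=u$ on $\mathcal C\cap\mathcal U$. Writing $g(d)=\frac12\mathcal E(w)+(u-w)^Td$, we get

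$$G_{\mathcal C}=\tfrac12\mathcal E(w)+\sum_{h\in\mathcal C\cap\mathcal B}[y_h(u_h-w_h)]_+. \tag{12}$$

*Step 2: grouping the paths.* Decompose the minimizing flow of $y$ into paths. Discard every path whose source $h$ and sink $k$ satisfy $u_h\le u_k$. To each remaining path assign a dyadic interval $\Delta=[i2^j,(i+1)2^j]\subseteq[u_k,u_h]$ with $|\Delta|>(u_h-u_k)/4$. Such an interval exists with $2^j\in((u_h-u_k)/4,(u_h-u_k)/2]$.

For each interval $\Delta$ that is used, let $y^\Delta$ be the injection of its paths and $a_\Delta$ their total amount. The discarded paths contribute nothing positive to $u^Ty$. Hence, by (4),

$$\sum_\Delta g(y^\Delta)\ge g(y)=V. \tag{13}$$

Call a *gap* an open interval between consecutive distinct values of $u$. There are fewer than $N$ gaps. Let $I_\Delta$ be the part of $\Delta$ covered by gaps of length at least $|\Delta|/(2N)$. Then $|I_\Delta|\ge|\Delta|/2$, and so

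$$u^Ty^\Delta\le8|I_\Delta|a_\Delta. \tag{14}$$

Suppose that a point of $I_\Delta$ lies in a gap of length $\gamma$. That gap is contained in the interval $[u_k,u_h]$ of any path assigned to $\Delta$. Thus $\gamma/4<|\Delta|\le2N\gamma$, which leaves at most $K$ values for $|\Delta|$. Therefore almost every real number belongs to at most $K$ of the sets $I_\Delta$.

Define $\varphi_\Delta(s)=|I_\Delta\cap(-\infty,s]|$, and apply it entrywise to vectors. These functions are non-decreasing and 1-Lipschitz, and their sum is $K$-Lipschitz. It follows that

$$\sum_\Delta\mathcal E(\varphi_\Delta(w))\le K\,\mathcal E(w). \tag{15}$$

The vector $u^\Delta=\varphi_\Delta(u)$ equals $|I_\Delta|$ at the sources of $y^\Delta$ and $0$ at its sinks. Finally, define $\rho^\Delta=0$ on $\mathcal U$ and

$$\rho^\Delta_h=\frac{|I_\Delta|}{2K|y_h^\Delta|}\in(0,\infty]\qquad(h\in\mathcal B).$$

*Step 3: an upper bound for each cluster.* Let $w$ be as in (12), and let $h\in\mathcal B$ with $y_h^\Delta>0$. The difference $u_h^\Delta-\varphi_\Delta(w_h)$ is nonnegative. It is at most $|I_\Delta|$, and it is also at most $[u_h-w_h]_+$. Hence

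$$\frac{(u_h^\Delta-\varphi_\Delta(w_h))^2}{\rho_h^\Delta}\le2K\,[y_h^\Delta(u_h-w_h)]_+.$$

The same inequality holds, by symmetry, if $y_h^\Delta<0$, and trivially if $y_h^\Delta=0$. The nonzero numbers $y_h^\Delta$ have the sign of $y_h$, and $\sum_\Delta|y_h^\Delta|\le|y_h|$. Applying (6) with the potentials $\varphi_\Delta(w)$, and then (15) and (12), we obtain

$$\sum_\Delta Q^{\rho^\Delta}_{\mathcal C}(u^\Delta)\le2K\,G_{\mathcal C}. \tag{16}$$

*Step 4: a lower bound for the whole grid.* Use the test vector $d=\tau y^\Delta$, with $\tau=3/25$. We have $(u^\Delta)^Ty^\Delta=|I_\Delta|a_\Delta$ and $\sum_h|y_h^\Delta|=2a_\Delta$. Therefore

$$Q^{\rho^\Delta}_{\mathcal V}(u^\Delta)\ge(2\tau-\tau^2/K)|I_\Delta|a_\Delta-\tau^2\|y^\Delta\|^2.$$

Since $K\ge4$, we have $2\tau-\tau^2/K\ge16\tau^2$. By (14), the right-hand side is at least $2\tau^2g(y^\Delta)$. Combining (16), Lemma 8 and (13),

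$$2K\,\mathbb E[G_{\mathcal C}]\ge\mu_*\sum_\Delta Q^{\rho^\Delta}_{\mathcal V}(u^\Delta)\ge2\tau^2\mu_*V.$$

As $\tau^2>1/70$, the claim follows. □

We now apply these results to a line, and then examine the logarithm in Theorem 12.

### 5.1 1-dimensional case

Let the compensators $1,\dots,N$ lie on a line with unit resistances, so that $\|e_h-e_k\|^2=|h-k|$. Let $\mathcal U=\{1\}$; for instance, node 1 is the connection to the main grid.

Three strategies with clusters of two nodes are compared in [2]: *1-step*, *circle* and *complete*. Without limits, the first two are found there to be by far the fastest. With limits, Proposition 5 shows that both have $\beta_*=1$ when $N\ge4$, so they can stall. For the complete strategy, $\mu(\{1,k\})=p_{1k}$ and Proposition 7 give $\mu_*=2/(N(N-1))$. A mixture of short and long links does better, and is optimal up to a constant.

**Proposition 13.** *Consider this line with $N\ge8$.*

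*i) For all clusters of two nodes and all probabilities, there are limits for which*

$$1-R\le\frac{4}{\lfloor N/2\rfloor\lfloor\sqrt N\rfloor}.$$

*ii) Let $L=\lceil2\sqrt N\rceil$. With probability $1/2$ trigger a uniform pair at distance at most $L$, and otherwise trigger a uniform pair $\{1,k\}$. Then, for all costs and demands,*

$$v(t)\le\Big(1-\frac1{2NL}\Big)^tv(0).$$

*Proof.* i) Take $1<h<k$, $\mathcal A=\{1,h,k\}$ and $u=e_k$. Then $Q_{\mathcal A}(u)\ge1/(k-h)$, while

$$\mathbb E[Q_{\mathcal A\cap\mathcal C}(u)]=\frac{p_{hk}}{k-h}+\frac{p_{1k}}{k-1}.$$

Hence $\mu_*\le p_{hk}+p_{1k}(k-h)/(k-1)$. Sum this inequality over the $\lfloor N/2\rfloor$ values $k>\lceil N/2\rceil$ and over $1\le k-h\le\lfloor\sqrt N\rfloor$. Since $N\ge8$, all these $h$ exceed $1$. On the right, each pair probability has total coefficient at most $2$. Thus $\lfloor N/2\rfloor\lfloor\sqrt N\rfloor\mu_*\le2$, and Theorem 11 applies.

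ii) Let $\mu=1/(2NL)$, and regard the two lists of pairs as distinct symbols. A symbol in the first list has probability $\pi'\ge\mu$. One in the second has probability $\pi''=1/(2(N-1))\ge\mu$.

Decompose the flow of $y$ into paths, merging those with the same ends. Call a path short if its length is at most $L$. Let $a_{hk}$ be the amounts of the short paths, and let $S=\sum a_{hk}^2|h-k|$. Let $z$ be the injection of the long paths.

The long paths leaving a source $h$ carry a total amount $z_h$, each over more than $L$ lines to the left or to the right. Their injection therefore has squared norm at least $Lz_h^2/2$. The same holds for the long paths entering a sink. Apply (4) twice, keeping each short path as its own group and grouping the long paths first by source and then by sink. This gives

$$\sum_hz_h^2\le\frac4L(\|y\|^2-S).$$

A pair in the first list takes the step $(\mu/\pi')a_{hk}(e_h-e_k)$ if it carries a short path from $h$ to $k$, and the zero step otherwise. A pair $\{1,k\}$ in the second list takes the step $(\mu/\pi'')z_k(e_k-e_1)$. These steps are admissible, and $\mathbb E[d]=\mu y$. Since $L^2\ge4N$,

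$$\mathbb E\|d\|^2\le\mu^2\Big(2NL\,S+\frac{8N^2}{L}(\|y\|^2-S)\Big)\le\mu\|y\|^2.$$

Lemma 3 concludes the proof. □

### 5.2 General case

On general grids, Theorem 12 is sharp up to a constant factor in the per-step gap. This is already the case for trees and clusters of two nodes.

**Proposition 14.** *For arbitrarily large $N$, there is an instance with a radial grid, clusters of two nodes and interval limits, together with an initial state, such that $\mu_*>0$, $v(0)>0$ and*

$$v(1)\ge\Big(1-\frac{5\mu_*}{\log_2N}\Big)v(0).$$

*Proof.* Let $n=2^L$ with $L\ge1$, and label the unlimited compensators $0,\dots,n$. For each dyadic interval $j=[a_j,b_j]\subseteq[0,n]$ of length $|j|\ge1$, add two limited compensators $h_j$ and $k_j$. Then $N=5n-1$.

Join $h_j$ to $k_j$ by a line of resistance $|j|$. Join every $h_j$ and every unlimited compensator to a passive hub by a line of resistance $1/\varepsilon$. The clusters are of two kinds:

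- the $n$ *chain* pairs $\{a-1,a\}$, each with probability $\varepsilon$;
- the *strong* pairs $\{h_j,b_j\}$, $\{k_j,a_j\}$, $\{h_j,h_{j'}\}$ and $\{k_j,k_{j'}\}$, which share the remaining probability equally.

We keep $n$ fixed and let $\varepsilon\to0$.

We first bound $\mu_*$ from below. Chain pairs have effective resistance $2/\varepsilon$, and strong pairs have effective resistance $2/\varepsilon+O(1)$. Fix $\mathcal A\supseteq\mathcal U$, which is connected, and let $u$ be nonconstant on $\mathcal A$. Normalize $u$ so that $\mathbb E[Q_{\mathcal A\cap\mathcal C}(u)]=\varepsilon^2/2$. Then

$$\sum_{a=1}^n(u_a-u_{a-1})^2\le1,$$

and $u$ varies by $O(\sqrt\varepsilon)$ across every strong pair contained in $\mathcal A$. In particular, the oscillation of $u$ on $\mathcal A$ is $O(1)$. These estimates are uniform in $u$ and $\mathcal A$.

Let $\mathcal J=\{j:h_j,k_j\in\mathcal A\}$. Extend $u$ from $\mathcal A$ to the grid, within its range of values, giving $h_j$ and $k_j$ equal values when $j\notin\mathcal J$. By (6),

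$$Q_{\mathcal A}(u)\le\sum_{j\in\mathcal J}\frac{(u_{h_j}-u_{k_j})^2}{|j|}+O(\varepsilon).$$

Because of the strong pairs, for $j\in\mathcal J$ both $u_{h_j}-u_{k_j}$ and $u_{b_j}-u_{a_j}$ equal $\gamma+o(1)$, where $\gamma=O(1)$ does not depend on $j$.

Let $\mathcal J_0$ be the set of intervals of $\mathcal J$ that are minimal under inclusion. Their interiors are disjoint. Summing over the dyadic ancestors of each of them gives $\sum_{\mathcal J}1/|j|\le2\sum_{\mathcal J_0}1/|j|$. By the Cauchy–Schwarz inequality on each interval of $\mathcal J_0$,

$$Q_{\mathcal A}(u)\le2\sum_{j\in\mathcal J_0}\frac{(u_{b_j}-u_{a_j})^2}{|j|}+o(1)\le2+o(1).$$

Hence $\mu_*\ge\varepsilon^2/5$ for small $\varepsilon$.

Now take $c=0$ and $q(0)=0$. Impose the limits $[0,1]$ at each $h_j$ and $[-1,0]$ at each $k_j$. Let $m_a=-a$, $m_{h_j}=-b_j$ and $m_{k_j}=-a_j$.

No strong pair can improve the cost, because either its two gradient entries are equal or its only feasible step is zero. Each chain pair gains $\varepsilon/4$. Thus $v(0)-v(1)=n\varepsilon^2/4$.

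On the other hand, the feasible state $\sum_j(e_{h_j}-e_{k_j})$ has cost $-\frac12\sum_j|j|=-n(L+1)/2$. So $v(0)\ge n(L+1)/2$, and

$$\frac{v(0)-v(1)}{v(0)}\le\frac{\varepsilon^2}{2(L+1)}\le\frac{5\mu_*}{2(L+1)}.$$

The claim follows from $\log_2N\le2(L+1)$. □

## 6 Conclusion

The spectral bound of [2] remains valid under operating limits and arbitrary convex compensator costs, for almost every demand, once it is maximized over the sets of limited compensators that may be frozen. The resulting number $\beta_*$ decides whether convergence is guaranteed, and it determines the worst value of $1-R$ over regular instances within a factor $2$. For every demand, it also gives a per-step guarantee, with a logarithmic loss that cannot be avoided in general.

Limits change the design of the clusters. Cooperation between electrical neighbors alone can stall, and on the line of Section 5.1 the best order of convergence is obtained by combining short links with links to the unlimited node.

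One question remains open. When $\mathcal U\ne\emptyset$ and the instance is not regular, we have only proved $R\le1-\max\{p,\ \mu_*/(70K)\}$. Proposition 14 concerns a single step, and it does not exclude that $R\le\beta_*$ holds for these instances as well.
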